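# A short proof of a corrected optimality theorem for amalgamated bridge regression splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abramovich, Antoniadis and Pensky estimate a piecewise-smooth function by locating its jumps with wavelets and fitting $l_\rho$-penalized splines between them. We give a short, elementary proof of their rate $n^{-2m/(2m+1)}$ under their eigenvalue and tuning conditions, for equispaced data, uniformly bounded functions and $0<\rho\le1$. The rate holds over the whole class when all translates of the wavelet are inspected. For the original detector, which inspects only disjoint translates, it holds when those translates respond to every jump away from the endpoints. Counterexamples show that the uniform bound, the restriction on $\rho$ and the condition on the jumps cannot be dropped.

*Key words:* bridge regression; change points; minimax rate; model selection; regression splines; wavelets.

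## 1 Introduction

A regression function with a few jumps can be estimated by first locating the jumps and then smoothing between them. Oudshoorn (1998) and Antoniadis and Gijbels (2002) showed that such procedures can converge as fast as if the function were smooth. Abramovich, Antoniadis and Pensky (2006), hereafter AAP, combined a wavelet detector in the spirit of Wang (1995) with splines fitted by the bridge regression of Frank and Friedman (1993). Their main result, Proposition 4.3, states that this amalgamated bridge regression spline (ABS) has risk $O(n^{-2m/(2m+1)})$ uniformly over a piecewise Sobolev ball.

Their proof is the only one we know of. It solves the scalar bridge problem and uses the risk theorem of Agarwal and Studden (1980) to treat known jumps. It then recovers the exact number of jumps, and passes from true to estimated knots by the perturbation theorem of Lyche and Mørken (1999).

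The proof given here needs none of these steps. We bound the risk directly on whatever partition the data select. The bound involves only the number of selected points and the distance from each jump to the nearest selected point or endpoint. False alarms turn out to be cheap, so a crude count of them by total variation is enough. The penalty is handled by moving one coefficient by $n^{-1/2}$. The only spline theory used is that B-splines form a local, nonnegative partition of unity.

The closest antecedent of this approach is the analysis of least squares after an arbitrary model selector by Belloni and Chernozhukov (2013). Our bound on the noise is a standard device of model selection (see Birgé and Massart, 2001), and the induction for spline approximation is adapted from de Boor (1978, Chapter XII). The idea of comparing the bridge fit with least squares through the normal equations is due to AAP.

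The printed theorem needs correction, and it is the corrected theorem that we prove. Three conditions on which AAP's argument relies are absent from its statement: a common bound on the functions, $\rho\le1$, and a large wavelet coefficient at each jump. The last can fail for their detector, but it holds automatically once all translates are inspected. Also, their eigenvalue condition fails for the truncated power basis, so we allow any basis that satisfies it.

Sections 2 and 3 set out the model and the estimator. Section 4 states the results, Section 5 justifies the corrections by examples, and Section 6 concludes. The proofs form the Appendix. Our numbering and comments refer to AAP's technical report; we have not compared it with the journal version.

## 2 Formulations and background

### 2.1 The model

We observe
$$Y_i=f(x_i)+\sigma Z_i,\qquad x_i=i/n,\quad i=0,\dots,n-1, \tag{1}$$
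with independent $N(0,1)$ variables $Z_i$ and known $\sigma>0$. Equal spacing is also required by AAP's wavelet transform. The class $\mathcal H=\mathcal H(m,R,\kappa,S,B)$ consists of the right-continuous functions on $[0,1]$ with the following properties.

**M1:** $\sup|f|\le B$.

**M2:** The jump points $0<\theta_1<\dots<\theta_D<1$ are more than $\kappa$ apart. Their number $D\ge0$ and their positions are unknown.

**M3:** Each jump has absolute size at least $S>0$.

**M4:** With $\theta_0=0$ and $\theta_{D+1}=1$, $f$ belongs to the Sobolev space $W_2^m$ on each *piece* $(\theta_l,\theta_{l+1})$, and $\sum_l\int_{\theta_l}^{\theta_{l+1}}(f^{(m)})^2\le R$. Here $m\ge1$ is an integer.

Jumps may lie arbitrarily close to 0 or 1. Throughout, $n$ is sufficiently large, uniformly in $f\in\mathcal H$, and $C,c$ denote positive constants that do not depend on $n$, $f$ or the partition.

### 2.2 Wavelet coefficients

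Fix $\delta>0$. AAP use one resolution level, at which a wavelet covers $b\asymp(\ln n)^{1+\delta}$ observations. Put $w=b/n$. Multiplied by $\sqrt n$, the empirical coefficient of the translate starting at $x_i$ is
$$\hat d_i=\sum_{j=0}^{b-1}a_jY_{i+j},\qquad 0\le i\le n-b .$$
We use only the following properties of the weights, where $c_0>0$ is fixed and may be taken as small as we like:
$$\sum_ja_j=0,\qquad \sum_ja_j^2=1,\qquad \max_{1\le\nu<b}\Big|\sum_{j\ge\nu}a_j\Big|\ge c_0\sqrt b. \tag{2}$$

These hold for the discrete transform of a continuous, compactly supported orthonormal wavelet. The first two are part of its construction. For the third, let $\psi$ be the wavelet rescaled to have support $[0,1]$ and norm one, and let $\varphi$ be the scaling function. Uniformly in $j$,
$$\sqrt b\,a_j=\int\psi\big((j+y)/b\big)\varphi(y)\,dy=\psi(j/b)+o(1).$$
Hence $b^{-1/2}\sum_{j\ge vb}a_j$ converges uniformly in $v$ to $\int_v^1\psi$, which is not identically zero.

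### 2.3 Amalgamated splines

Call $[kw,(k+1)w)$, $0\le k<\lfloor n/b\rfloor$, the *blocks*, and let $\mathcal M$ be the set of their midpoints. A set $T\subset\mathcal M$ cuts $[0,1)$ into $|T|+1$ half-open *segments*. Given an integer $q=q_n$, divide each segment $J$ into $\lceil q|J|\rceil$ equal *cells*. When $qw\le1$, every cell has length between $w/2$ and $1/q$.

Let $V_T$ be the space of functions that are polynomials of degree less than $m$ on each cell and, if $m\ge2$, are of class $C^{m-2}$ on each segment. Its dimension satisfies
$$p_T\le q+m(|T|+1). \tag{3}$$

## 3 The ABS estimator

### 3.1 The bridge fit

For each $T$ choose a basis of $V_T$, and let $X$ be the $n\times p_T$ matrix of its values at the design points. The bridge criterion is
$$Q(\beta)=|Y-X\beta|^2+\sum_k\mu_k|\beta_k|^\rho, \tag{4}$$
where $|\cdot|$ is the Euclidean norm. AAP's criteria for the separate segments add up to (4). On a segment with $n_l$ observations, they take $\mu_k=0$ for the polynomial terms and $\mu_k=n_l\lambda_{n_l}$ for the others.

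A *bridge fit* is an element of $V_T$ whose coefficient vector $\hat\beta$, chosen measurably, minimizes $Q$ in each coordinate separately. This covers global minimizers and fixed points of backfitting, and it is the property used in AAP's Section 7.3.

### 3.2 Jumps detection

Fix $0<\alpha<\delta/2$. In our normalization AAP's threshold is $t_n=\sigma(\ln n)^{(1+\delta)/2-\alpha}$, so that
$$t_n/\sqrt{\ln n}\to\infty,\qquad t_n/\sqrt b\to0. \tag{5}$$
Let $\mathcal I\subset\{0,\dots,n-b\}$ be the set of translates to be inspected. A block is *flagged* if it contains some $x_i$ with $i\in\mathcal I$ and $|\hat d_i|>t_n$. AAP's detector is the case in which $\mathcal I$ consists of the multiples of $b$.

Call a point $\theta$ *visible* if
$$\Big|\sum_{j:\,x_{i+j}\ge\theta}a_j\Big|\ge c_0\sqrt b\quad\text{for some }i\in\mathcal I. \tag{6}$$
This is the lower bound that AAP assert for every jump in their inequality (14). Let $\mathcal H_n(\mathcal I)$ be the set of $f\in\mathcal H$ whose jumps in $[w,1-w]$ are all visible.

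If all translates are inspected, then $\mathcal H_n(\mathcal I)=\mathcal H$. Indeed, for $\theta\in[w,1-w]$, (6) holds with $i=\lceil n\theta\rceil-\nu$, where $\nu$ attains the maximum in (2).

### 3.3 The ABS procedure

Let $\hat T$ be the set of midpoints of the flagged blocks. The ABS estimator $\hat f$ is a bridge fit in $V_{\hat T}$.

## 4 Optimality of the ABS procedure

We impose AAP's conditions on the design matrices and tuning parameters that the procedure uses.

**M5:** The eigenvalues of $X^{\mathsf T}X$ lie in $[C_1n,C_2n]$, where $C_1>0$.

**M6:** $q\asymp n^{1/(2m+1)}$.

**M7:** $0\le\mu_k\le C_3n^{\rho/2}$.

Their form of M7, $\lambda_{n_l}n_l^{1-\rho/2}\le C_3$, implies ours because $n_l\le n$.

For a random set $\hat T\subset\mathcal M$ put
$$\hat D=|\hat T|,\qquad \hat r=\max_{1\le l\le D}\operatorname{dist}\big(\theta_l,\hat T\cup\{0,1\}\big),$$
with $\hat r=0$ if $D=0$. The first result applies to any detector.

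**Proposition 4.1** *Assume M1–M7 and $0<\rho\le1$. Let $\hat T\subset\mathcal M$ be any measurable function of the data, and let $\hat f$ be a bridge fit in $V_{\hat T}$. Then*
$$\mathbb E\|\hat f-f\|_2^2\le C\left\{q^{-2m}+\frac qn+\mathbb E\Big[(\hat D+1)\Big(\hat r+\frac{\ln n}n\Big)\Big]\right\}. \tag{7}$$

The second shows that the wavelet detector makes the last term negligible.

**Proposition 4.2** *For the detector of Section 3.2 and every $f\in\mathcal H_n(\mathcal I)$, with probability at least $1-n^{-2}$,*
$$\hat D\le C\sqrt b\qquad\text{and}\qquad\hat r\le Cw.$$

Together they give the main result.

**Proposition 4.3** *In model (1), assume M1–M7 and $0<\rho\le1$. For every choice of $\mathcal I$, including AAP's, the ABS estimator satisfies*
$$\sup_{f\in\mathcal H_n(\mathcal I)}\mathbb E\|\hat f-f\|_2^2=O\big(n^{-2m/(2m+1)}\big). \tag{8}$$
*If all translates are inspected, the supremum is over the whole class $\mathcal H$.*

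This is the classical minimax rate for functions without jumps, so it cannot be improved over $\mathcal H$.

## 5 Examples

These examples account for the differences from AAP's statement. They borrow notation from the Appendix but play no part in the proofs.

### 5.1 A common bound is needed

AAP's M1 asks only that $f\in L_\infty$. Take $H\ge S$, and two points $\theta,\theta'$ at distance $1/(2n)$ lying strictly between the same consecutive design points. The functions $H\mathbf 1_{[\theta,1]}$ and $H\mathbf 1_{[\theta',1]}$ give the data the same law, and their squared distance is $H^2/(2n)$. Every estimator therefore has risk at least $H^2/(8n)$ at one of them. Without a common bound, the maximal risk is infinite.

### 5.2 Disjoint translates can miss a jump

Let $m\ge2$ and $2B\ge S$, and use AAP's detector. Let $\theta$ be the block boundary nearest to $1/2$, and let $f$ equal $-S/2$ before $\theta$ and $S/2$ from $\theta$ on. Since $f$ is constant on each block, every inspected coefficient has mean zero. On the event $G$ of Section 7.3 we thus have $\hat T=\emptyset$, and $\hat f$ is continuous.

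Let $A$ be the supremum of $|\hat f|$ over the cell containing $\theta$ and its two neighbours. By (9), $\hat f$ has Lipschitz constant at most $KAq$ there. If $A\le2S$, then $|\hat f-f|\ge S/4$ on an interval of length $1/(8Kq)$ on one side of $\theta$. If $A>2S$, then $|\hat f|>S$ on an interval of length $1/(2Kq)$. In either case $\|\hat f-f\|_2^2\ge c/q$. So the risk is at least $cn^{-1/(2m+1)}$, and the original detector does not attain the rate (8) over all of $\mathcal H$.

### 5.3 The basis

For $T=\emptyset$, the columns of two neighbouring truncated powers differ by a vector of squared norm $O(n/q)$. The least eigenvalue of $X^{\mathsf T}X$ is then $O(n/q)$, and M5 fails.

Bases satisfying M5 do exist. By Lemma 7.1, the truncated power basis of each segment can be orthonormalized in the empirical norm. This gives $X^{\mathsf T}X=nI$ and keeps the polynomials as the unpenalized part.

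### 5.4 Exponents above one

Let $\rho>1$ and $f(x)=\varepsilon x^m\in\mathcal H$, with $\varepsilon>0$. On $G$ we again have $\hat T=\emptyset$. Use the orthonormal basis just described, with $\mu_k=n^{\rho/2}$ for its $q-1$ penalized elements. Since $f$ is at positive distance from the polynomials of degree less than $m$, we can rotate these elements so that the least squares coefficients $z_k$ all have the same positive mean, of order $q^{-1/2}$.

With probability tending to one, all these $z_k$ are at least $cq^{-1/2}$. The bridge coefficients then satisfy
$$z_k-\hat\beta_k=\tfrac\rho2\,n^{\rho/2-1}\hat\beta_k^{\rho-1}.$$
Separating the cases $\hat\beta_k\le z_k/2$ and $\hat\beta_k>z_k/2$ gives
$$\sum_k(z_k-\hat\beta_k)^2\ge c\min\{1,(q/n)^{2-\rho}\},$$
which is of larger order than $q/n$. By Lemmas 7.1 and 7.2, the left side is comparable to the squared $L_2$ distance from $\hat f$ to the least squares fit, whose own squared error is $O_P(q/n)$. Thus (8) fails.

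## 6 Concluding remarks

Inequality (7) shows that optimal estimation does not require the number of jumps to be estimated consistently. It tolerates any polylogarithmic number of false alarms, provided that $n\hat r$ is also polylogarithmic.

The repair of the detector can keep its linear cost. By the uniform convergence in Section 2.2, for small fixed $c_0$ and $\eta$ the lower bound in (2) holds for at least $\eta b$ consecutive values of $\nu$. Inspecting the multiples of $\lfloor\eta b\rfloor$ then makes every point of $[w,1-w]$ visible, and takes $O(n)$ operations.

## 7 Appendix

### 7.1 Polynomials and splines

Let $\pi$ be a polynomial of degree less than $m$, let $I$ be an interval, and let $3I$ be the concentric interval of triple length. By rescaling and the equivalence of norms in finite dimension, there is $K=K(m)\ge1$ such that
$$\sup_{3I}|\pi|+|I|\sup_I|\pi'|\le K\sup_I|\pi|. \tag{9}$$

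Suppose $f\in\mathcal H$ has no jump in an open interval $I\subset[0,1]$, and $\pi$ is its one-sided Taylor polynomial of degree $m-1$ at either end of $I$. Then
$$\|(f-\pi)'\|_{L_2(I)}\le\sqrt R,\qquad \sup_I|\pi|\le B+\sqrt R. \tag{10}$$
Indeed, a function vanishing at an end of $I$ has supremum, and hence $L_2$ norm, at most the $L_2$ norm of its derivative. Apply this in turn to $(f-\pi)^{(m-1)},\dots,f-\pi$.

Given $T$, define
$$\|g\|_n^2=\frac1n\sum_ig(x_i)^2,\qquad [g]^2=\sum_{\text{cells }I}|I|\sup_Ig^2.$$
The next two lemmas are standard; we include their proofs.

**Lemma 7.1** *For every bounded measurable $g$, $\|g\|_2\le[g]$ and $\|g\|_n\le\sqrt2\,[g]$. For $s\in V_T$, $[s]\le C\min\{\|s\|_2,\|s\|_n\}$.*

**Proof.** A cell $I$ has $n|I|\ge b/2\to\infty$, so it contains at most $2n|I|$ design points. This gives the first assertion. By (9), $|s|\ge\frac12\sup_I|s|$ on a subinterval of $I$ of length $|I|/(2K)$. That subinterval contains at least $n|I|/(4K)$ design points. Summing over the cells gives the second assertion. □

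**Lemma 7.2** *If $g\in W_2^m(J)$ on each segment $J$, then some $s\in V_T$ satisfies $[g-s]\le Cq^{-m}\|g^{(m)}\|_2$, with derivatives taken within segments.*

**Proof.** It suffices to treat one segment. Its B-splines $N_k$ of order $m$ are nonnegative and sum to one, and each is supported on at most $m$ consecutive cells (de Boor, 1978, Chapter IX). Choose $y_k$ in those cells, and for $e\in W_2^1(J)$ put $\Lambda e=\sum_ke(y_k)N_k$.

Let $I^*$ be the union of a cell $I$ and its $m-1$ neighbours on each side within $J$. Then $\sup_I|e-\Lambda e|\le\int_{I^*}|e'|$. The Cauchy–Schwarz inequality and summation over $I$ give
$$[e-\Lambda e]\le(2m-1)\,q^{-1}\|e'\|_2 .$$

For $m=1$ take $s=\Lambda g$. For $m>1$, apply the lemma of order $m-1$ to $g'$ and integrate. This yields a spline $s_0$ of order $m$ with $\|g'-s_0'\|_2\le Cq^{1-m}\|g^{(m)}\|_2$. Take $s=s_0+\Lambda(g-s_0)$. □

### 7.2 Proof of Proposition 4.1

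Identify functions with their vectors of values at the design points. Let $P_T$ be the orthogonal projection of $\mathbb R^n$ onto $V_T$, and write $P=P_{\hat T}$. For any $s\in V_{\hat T}$,
$$\hat f-s=P(f-s)+(\hat f-PY)+\sigma PZ .$$
Lemma 7.1 gives $\|\hat f-s\|_2\le C\|\hat f-s\|_n$, and therefore
$$\|\hat f-f\|_2^2\le C\Big\{\|f-s\|_2^2+\|f-s\|_n^2+\|\hat f-PY\|_n^2+\|PZ\|_n^2\Big\}. \tag{11}$$
We bound the approximation, penalty and noise terms in turn.

*Approximation.* Define $g$ on each segment $J=[u,v)$ as follows. If $|J|\le3\hat r$, put $g=0$. Otherwise $f$ has no jump in $J'=(u+\hat r,v-\hat r)$, and $J\subset3J'$. Put $g=f$ on $J'$, and continue it to $J$ by the Taylor polynomials at the two ends of $J'$.

Then $\|g^{(m)}\|_2^2\le R$, and $|g|\le K(B+\sqrt R)$ by (9) and (10). Moreover, $g=f$ outside at most $2(\hat D+1)$ intervals. Each of these has length at most $3\hat r$ and contains at most $3n\hat r+1$ design points. Taking $s$ from Lemma 7.2 and using Lemma 7.1, we obtain
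$$\|f-s\|_2^2+\|f-s\|_n^2\le C\big\{q^{-2m}+(\hat D+1)(\hat r+1/n)\big\}. \tag{12}$$

*Penalty.* Put $\gamma=X^{\mathsf T}(Y-X\hat\beta)$. Adding $t$ to $\hat\beta_k$ cannot decrease $Q$, and $|x+t|^\rho-|x|^\rho\le|t|^\rho$ because $\rho\le1$. By M5 and M7,
$$2t\gamma_k\le C_2nt^2+C_3n^{\rho/2}|t|^\rho .$$
The choices $t=\pm n^{-1/2}$ give $|\gamma_k|\le C\sqrt n$. Since $PY-X\hat\beta=X(X^{\mathsf T}X)^{-1}\gamma$, M5 yields
$$\|\hat f-PY\|_n^2=n^{-1}\gamma^{\mathsf T}(X^{\mathsf T}X)^{-1}\gamma\le Cp_{\hat T}/n. \tag{13}$$

*Noise.* For fixed $T$, $|P_TZ|^2$ is chi-squared with $p_T$ degrees of freedom, so $\mathbb E\exp(|P_TZ|^2/4)=2^{p_T/2}\le e^{p_T}$. Put $\xi_T=|P_TZ|^2/4-p_T-|T|\ln n$. By Jensen's inequality,
$$\exp(\mathbb E\,\xi_{\hat T})\le\sum_{T\subset\mathcal M}\mathbb E\,e^{\xi_T}\le\sum_{T\subset\mathcal M}n^{-|T|}\le(1+1/n)^n\le e .$$
Hence
$$\mathbb E\|PZ\|_n^2\le\frac4n\,\mathbb E\big(1+p_{\hat T}+\hat D\ln n\big). \tag{14}$$

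Take expectations in (11) and insert (12), (13), (14) and (3). This gives (7). □

### 7.3 Proof of Proposition 4.2

Put $d_i=\mathbb E\hat d_i$ and $G=\{\max_i|\hat d_i-d_i|\le t_n/2\}$. By (2) and (5),
$$\mathbb P(G^c)\le2n\exp\{-t_n^2/(8\sigma^2)\}\le n^{-2}.$$
We work on $G$. Write $W_i=[x_i,x_{i+b-1}]$ for the $i$-th window and TV for total variation. Since $\sum a_j=0$ and $\sum|a_j|\le\sqrt b$, every function $g$ satisfies
$$\Big|\sum_ja_jg(x_{i+j})\Big|\le\sqrt b\;\mathrm{TV}(g;W_i). \tag{15}$$
If $I$ is a subinterval of a piece of length $\ell$, then (9) and (10), applied on that piece, give
$$\int_I|f'|\le C\big(|I|/\ell+|I|^{1/2}\big). \tag{16}$$
There are at most $1+1/\kappa$ jumps, each of size at most $2B$, so (16) also shows that $\mathrm{TV}(f;[0,1])\le C$.

*Few blocks are flagged.* In each flagged block there starts a window with $|d_i|>t_n/2\ge1$. By (15), the variation of $f$ on that window is at least $b^{-1/2}$. Windows starting in distinct blocks of the same parity are disjoint. Hence $\hat D\le2\sqrt b\,\mathrm{TV}(f;[0,1])\le C\sqrt b$.

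*Each jump is near a selected point or an endpoint.* Let $M\ge2$ be a constant. Consider a jump of signed size $\Delta$ at $\theta\in[Mw,1-Mw]$, and choose $i$ as in (6). Then $\theta\in W_i$, since otherwise the sum in (6) would vanish.

For large $n$, both pieces adjacent to $\theta$ have length at least $Mw$. So $f-\Delta\mathbf 1_{[\theta,1]}$ is continuous on $W_i$, and by (16) its variation there is at most $C(1/M+\sqrt w)$. Fix $M$ so that this is at most $c_0S/2$ for large $n$. Then (6), (15) and (5) give
$$|d_i|\ge c_0S\sqrt b-\tfrac12c_0S\sqrt b\ge2t_n .$$
The block containing $x_i$ is therefore flagged, and its midpoint lies within $2w$ of $\theta$. All remaining jumps lie within $Mw$ of 0 or 1. Thus $\hat r\le Mw$. □

### 7.4 Proof of Proposition 4.3

We always have $\hat D\le n$ and $\hat r\le1$. By Proposition 4.2, the expectation on the right of (7) is therefore at most
$$C\,\frac{b^{3/2}}n+\frac{2(n+1)}{n^2}=o\big(n^{-2m/(2m+1)}\big),$$
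uniformly over $\mathcal H_n(\mathcal I)$. By M6, the other two terms are $O(n^{-2m/(2m+1)})$, which proves (8). Section 3.2 showed that $\mathcal H_n(\mathcal I)=\mathcal H$ when all translates are inspected. □

## References

Abramovich, F., Antoniadis, A. and Pensky, M. (2006). Estimation of piecewise-smooth functions by amalgamated bridge regression splines. Technical Report 0623, IAP Statistics Network. Journal version: *Sankhyā*, **69** (2007), 1–27.

Agarwal, G. and Studden, W. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. *Ann. Statist.*, **8**, 1307–1325.

Antoniadis, A. and Gijbels, I. (2002). Detecting abrupt changes by wavelet methods. *J. Nonparametr. Statist.*, **14**, 7–29.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli*, **19**, 521–547.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

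de Boor, C. (1978). *A Practical Guide to Splines.* Springer, New York.

Frank, I.E. and Friedman, J.H. (1993). A statistical view of some chemometrics regression tools. *Technometrics*, **35**, 109–148.

Lyche, T. and Mørken, K. (1999). The sensitivity of a spline function to perturbations of the knots. *BIT*, **39**, 305–322.

Oudshoorn, C.G.M. (1998). Asymptotically minimax estimation of a function with jumps. *Bernoulli*, **4**, 15–33.

Wang, Y. (1995). Jump and sharp cusp detection by wavelets. *Biometrika*, **82**, 385–397.
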